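\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Mad}{{\cal M}_{ad}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vskip6pt\noindent{\bf #1}\ }

\title{Attainment of Capacity of Linear Electromagnetic Channels on Compact
Sets of Power Limited Sources:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract} Ahmed, Rezaei and Loyka stated that the capacity of a
linear wave guide channel in white Gaussian noise, taken over a weakly compact
convex set of power limited source measures, is attained at exactly one
measure. We give a short proof of attainment for every channel whose
input-output operator is linear and compact, and we check that their
distributed and boundary models have this property. The proof adds a few small
atoms to the source measure and applies Fatou's lemma. The uniqueness assertion
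is false in the stated generality, and we prove its correct form. The law of
the noise free received signal is always unique, and the source measure is
unique on every admissible set if and only if the operator is injective.
Compactness of the operator is also necessary for attainment on every
admissible set.
\par\noindent{\bf Key words:} Channel Capacity, Maxwell Equations, Gaussian
Channels, Compact Operators, Weak Convergence.\\
{\bf Subject Classification AMS(MOS):} 94A40, 94A17, 60B10, 35Q61

\section{Introduction}
The capacity of a wave guide with several transmitting and receiving antennas
is the value of an optimization problem over probability measures on a space of
waveforms. Ahmed, Rezaei and Loyka \cite{arl} derived this problem from
Maxwell's equations. Their main result (\cite{arl}, Theorem 4.1) asserts that
mutual information has a unique maximizer on every weakly compact convex set of
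source measures obeying a power constraint. Their argument uses approximation
by finite partitions, lower semicontinuity and strict convexity of relative
entropy, and Duncan's filtering formula \cite{duncan}.

The closest other results known to us concern finite dimensional or locally
compact alphabets. Wu and Verd\'u \cite{wv} prove weak continuity of mutual
information for the power limited scalar Gaussian channel. Fahs and Abou-Faycal
\cite{faf} treat general scalar additive noise by a convergence theorem for
differential entropies. Fozunbal, McLaughlin and Schafer \cite{fms} work on
locally compact alphabets under uniform integrability hypotheses. For waveforms
there is no differential entropy, and the energy need not be uniformly
integrable. Carrying the entropy method over would require, in addition, a
finite dimensional truncation and a uniform bound on the information lost.

The proof in this paper needs none of these tools. To bound the information
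near a source $\mu$, we compare all outputs with the output of one auxiliary
source, obtained by mixing $\mu$ with small atoms at the integer multiples of a
finite net. The relative entropy with respect to this output is at most a
constant plus a small multiple of the input energy, and the power constraint
does the rest. The only Gaussian theory required is the Cameron--Martin
formula.

The ingredients have well known origins. Comparison with an auxiliary output
rests on an identity of Tops\o e \cite{topsoe}. Its use for uniqueness of the
optimal output and for optimality conditions is classical; see Kemperman
\cite{kemperman} and the book \cite{pw}. Bounding relative entropy by a mixture
over a net is the device of Yang and Barron \cite{yb}. Absorbing the tails into
a vanishing multiple of the energy is the standard way to prove continuity of
quantum entropy under an energy bound \cite{wehrl,hs}, and a heavy tailed
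comparison density also appears in \cite{faf}. Our contribution is to build the
limit measure and the heavy tail into a single auxiliary source, so that no
limit theorem for entropy is needed.

One part of the statement in \cite{arl} cannot be proved, because it is false.
Two sources which differ only in waveforms invisible to the receiver carry the
same information, and such waveforms exist in the models of \cite{arl} (Remark
4.3). We prove existence as stated there, and uniqueness for exactly those
channels for which it is true. For scalar channels the role of injectivity is
pointed out in (\cite{faf}, Theorem 2).

Section 2 recalls the two wave guide models. In section 3 we show that their
input-output operators are compact, and we write down the channel densities.
Section 4 contains the main theorem, its proof, and examples showing that its
hypotheses are necessary. The optimality conditions of \cite{arl} are recovered
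in section 5, and section 6 is a short conclusion.

\head{Some notations:} Put $I=[0,T]$ with $0<T<\infty$, and
$$X=L_2(I,R^n),\qquad H=L_2(I,R^m),\qquad Y=C(I,R^m).$$
Norms and scalar products in $X$ and $H$ are written $|\cdot|$ and
$(\cdot,\cdot)$. For $u\in H$ we set $\bar u(t)=\int_0^tu(s)\,ds$. The space
$M(X)$ of Borel probability measures on $X$ carries the weak topology, which is
metrizable. The image of a measure $\mu$ under a map $F$ is $F_*\mu$. For
probability measures $p\ll v$ the relative entropy is
$D(p\|v)=\int\log(dp/dv)\,dp$. The negative part of this integrand is always
integrable, and $D(p\|v)\in[0,\infty]$ vanishes only for $p=v$.

Two textbook facts will be used (\cite{bogm}, Chapters 7 and 8). A Borel
probability measure on a separable Hilbert space is determined by its
characteristic functional. If $\mu_k\to\mu$ weakly and $g$ is upper
semicontinuous and bounded above, then
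$\limsup_k\int g\,d\mu_k\le\int g\,d\mu$ (the portmanteau theorem).

\section{Wave Guide Dynamics}
The guide occupies a bounded domain $\Omega\subset R^3$. A signal $x\in X$
drives $n$ antennas, and $Fx\in H$ denotes the noise free readings of $m$
sensors. We take the models as they are set up in \cite{arl}: the field depends
linearly and boundedly on the signal, and the readings depend linearly and
boundedly on the field. A given initial field only adds a known function to the
output, which does not change mutual information, so we take it to be zero.

\subsection{Current and Charge Sources}
The potentials and their time derivatives form a state $z$ in a Hilbert space
${\cal H}$, on which the wave equations generate a strongly continuous group
${\cal S}(t)$. The antennas are described by a bounded operator
${\cal C}:R^n\to{\cal H}$, so that
$z(t)=\int_0^t{\cal S}(t-s){\cal C}x(s)\,ds$. The sensors are described by a
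bounded operator ${\cal G}\Gamma:{\cal H}\to R^m$. Hence
\begin{equation}\label{conv}
(Fx)(t)=\int_0^tK(t-s)x(s)\,ds,\qquad K(t)={\cal G}\Gamma{\cal S}(t){\cal C},
\end{equation}
where the $m\times n$ matrix $K(t)$ is continuous in $t$.

\subsection{Dirichlet Sources}
Here the electric field $E_x$ has boundary values $\sum_ix_i(t)\psi_i(\xi)$,
with fixed profiles $\psi_i$, and satisfies
\begin{equation}\label{wave}
\partial_t^2E_x=c^2\triangle E_x
\end{equation}
in the sense of distributions on $(0,T)\times\Omega$. The field space is
$V=H^1(\Omega,R^3)$ in the semigroup formulation and $V=L_2(\Omega,R^3)$ in the
formulation by transposition. In either case the model consists of the bounded
linear map $x\mapsto E_x$ from $X$ to $L_2(I,V)$ and a bounded sensor operator
${\cal G}:V\to R^m$, and $(Fx)(t)={\cal G}E_x(t)$.

\section{Formulation of the Communication Problem}
\subsection{The Input-Output Operator}
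The main proof needs only the following property of the dynamics.

\head{Theorem 3.1} In both models of section 2 the linear operator $F:X\to H$
is compact.

\head{Proof.} The operator (\ref{conv}) has a bounded kernel on $I\times I$, so
it is Hilbert--Schmidt.

For the Dirichlet model it suffices to consider one sensor $g\in V^*$. Put
$F_gx=g(E_x(\cdot))$. The operator norm of $F_g$ is at most a constant times
$\|g\|$. Suppose first that $g=(\cdot,\alpha)_{L_2(\Omega)}$ with
$\alpha\in C_c^\infty(\Omega,R^3)$. Then (\ref{wave}) gives
$(F_gx)''=c^2(E_x,\triangle\alpha)_{L_2(\Omega)}$. Thus $F_g$ is bounded into
$H^2(I)$, and so compact into $L_2(I)$. Functionals of this form separate the
points of the Hilbert space $V$, so they are dense in $V^*$. Hence every $F_g$
is a norm limit of compact operators. $\bullet$

\head{Remark 3.2} The proof in \cite{arl} works with a bound
$|(Fx)(t)|_{R^m}\le\kappa|x|$ for all $t\in I$. This bound alone also implies
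compactness. Indeed, Bessel's inequality gives $\sum_j|Fb_j|^2\le m\kappa^2T$
for any orthonormal basis $\{b_j\}$ of $X$.

\subsection{The Noisy Output}
From now on $F:X\to H$ is any bounded linear operator. The receiver observes
$$dy=(Fx)(t)\,dt+dW,\quad y(0)=0,\qquad\hbox{that is,}\qquad
y=\overline{Fx}+W,$$
where $W$ is a standard Brownian motion in $R^m$, independent of the signal.
Let $q_x$ be the law of $y$ on $Y$ for a fixed input $x$, so that $\beta=q_0$
is Wiener measure. A source $\pi\in M(X)$ produces the output law
$\nu_\pi=\int q_a\,\pi(da)$.

We fix a jointly Borel version of the Wiener integral. Take an orthonormal
basis $\{e_i\}$ of $H$ consisting of step functions. For $h\in H$ and $y\in Y$
put $\langle h,y\rangle=\sum_i(h,e_i)\int_Ie_i\cdot dy$ if the series
converges, and $\langle h,y\rangle=0$ otherwise. For each $h$ the series
converges almost surely at $y=W$, and its sum is normal with mean $0$ and
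variance $|h|^2$. Whenever it converges,
\begin{equation}\label{shift}
\langle h,\bar u+W\rangle=(h,u)+\langle h,W\rangle\qquad\hbox{for all }u\in H.
\end{equation}
The Cameron--Martin formula (\cite{bogg}, section 2.4) states that $q_a$ has
the density
\begin{equation}\label{cm}
\ell_a(y)=\exp\bigl\{\langle Fa,y\rangle-\tfrac12|Fa|^2\bigr\}
\end{equation}
with respect to $\beta$. Therefore $\nu_\pi$ has the density
$p_\pi=\int\ell_a\,\pi(da)>0$, and all these measures are equivalent to
$\beta$.

\section{Attainment of Capacity}
For $\pi,\mu\in M(X)$ define
$$d_\pi(x)=D(q_x\|\nu_\pi),\qquad J(\mu)=\int_Xd_\mu(x)\,\mu(dx).$$
Then $J(\mu)$ is the mutual information between input and output. For $r>0$ let
$$S_r=\Bigl\{\mu\in M(X):\int_X|x|^2\mu(dx)\le rT\Bigr\}.$$
We call a set $\Mad\subset S_r$ {\em admissible} if it is nonempty, convex and
weakly compact. Its capacity is $C=\sup\{J(\mu):\mu\in\Mad\}$.

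We need two formulas for $d_\pi$. The first is Tops\o e's identity,
\begin{equation}\label{top}
\int_Xd_\pi\,d\mu=J(\mu)+D(\nu_\mu\|\nu_\pi)\ \ge\ J(\mu).
\end{equation}
To obtain it, integrate
$\log(\ell_x/p_\pi)=\log(\ell_x/p_\mu)+\log(p_\mu/p_\pi)$ against
$q_x(dy)\mu(dx)$. Both terms on the right have integrable negative parts, so
the identity holds in $[0,\infty]$.

The second formula is
\begin{equation}\label{Z}
d_\pi(x)=-\Ex\log Z_\pi(x),\qquad
Z_\pi(x)=\int_X\exp\bigl\{\langle Fa,W\rangle-\tfrac12|Fx-Fa|^2\bigr\}\,\pi(da).
\end{equation}
Indeed, fix $x$ and put $y=\overline{Fx}+W$. By (\ref{shift}), (\ref{cm}) and
Fubini's theorem,
$\log(\ell_x(y)/p_\pi(y))=\langle Fx,W\rangle-\log Z_\pi(x)$ almost surely.
Since $\langle Fx,W\rangle$ is integrable with mean zero, $\log Z_\pi(x)$ has
an integrable positive part and (\ref{Z}) follows.

It is immediate from (\ref{Z}) that $J(\mu)$ depends only on $F_*\mu$, and that
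\begin{equation}\label{dom}
d_{\delta_a}(x)=\tfrac12|Fx-Fa|^2,\qquad
d_\pi\le d_\lambda-\log\theta\quad\hbox{if }\pi\ge\theta\lambda,
\end{equation}
for $\lambda\in M(X)$ and $\theta>0$. In particular (\ref{top}) with
$\pi=\delta_0$ gives
\begin{equation}\label{energy}
J(\mu)+D(\nu_\mu\|\beta)=\tfrac12\int_X|Fx|^2\mu(dx),
\end{equation}
so that $J\le\frac12\|F\|^2rT$ on $S_r$.

\head{Theorem 4.1} Let $F:X\to H$ be a compact linear operator, for instance
that of either model in section 2, and let $\Mad$ be admissible.
\begin{itemize}
\item[(i)] $J$ is weakly upper semicontinuous on $S_r$, and
$J(\mu^o)=C<\infty$ for some $\mu^o\in\Mad$.
\item[(ii)] The maximizers are exactly those $\mu\in\Mad$ for which
$F_*\mu=F_*\mu^o$.
\item[(iii)] If $F$ is injective, $\mu^o$ is the only maximizer.
\end{itemize}

\head{Proof.} (i) Let $\mu_k\to\mu$ weakly in $S_r$, and let $0<\eps<1$. Since
$F$ is compact, there are points $a_1=0,a_2,\dots,a_N$ of $X$ such that
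$\min_i|Fb-Fa_i|^2\le\eps$ whenever $|b|\le1$. Put
$$\pi=(1-\eps)\mu+\frac{\eps}{N}\sum_{i=1}^N\sum_{j=1}^\infty2^{-j}\delta_{ja_i},
\qquad g(x)=d_\pi(x)-\eps|x|^2 .$$

{\em The function $g$ is bounded above.} Given $x$, take the integer $j$ with
$|x|<j\le|x|+1$. Applying the net property to $b=x/j$, we find $i$ with
$|Fx-F(ja_i)|^2\le\eps j^2$. By (\ref{dom}) with $\lambda=\delta_{ja_i}$,
$$d_\pi(x)\le\frac{\eps}{2}(|x|+1)^2+(|x|+1)\log2+\log\frac N\eps ,$$
and this is at most $\eps|x|^2$ plus a constant.

{\em The function $g$ is upper semicontinuous.} Let $x_l\to x$. Fatou's lemma
gives $\liminf_lZ_\pi(x_l)\ge Z_\pi(x)$ for every path $W$. The atom at $0$
gives $Z_\pi(x_l)\ge(\eps/N)e^{-|Fx_l|^2/2}$, so the random variables
$\log Z_\pi(x_l)$ are bounded below by one constant. A second use of Fatou's
lemma, in (\ref{Z}), gives $\limsup_ld_\pi(x_l)\le d_\pi(x)$.

Now (\ref{top}) and the power constraint give
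$J(\mu_k)\le\int g\,d\mu_k+\eps rT$. Also
$g\le d_\pi\le d_\mu-\log(1-\eps)$ by (\ref{dom}). Hence, by the portmanteau
theorem,
$$\limsup_kJ(\mu_k)\le\int_Xg\,d\mu+\eps rT\le J(\mu)-\log(1-\eps)+\eps rT.$$
Letting $\eps\to0$ shows that $J$ is upper semicontinuous on $S_r$. It
therefore attains its supremum on the compact set $\Mad$.

(ii) Since $J(\mu)$ depends only on $F_*\mu$, every $\mu\in\Mad$ with
$F_*\mu=F_*\mu^o$ is a maximizer. Conversely, let $\mu$ be a maximizer and put
$\lambda=(\mu+\mu^o)/2\in\Mad$. By (\ref{top}),
$$C\ge J(\lambda)=\tfrac12\int d_\lambda\,d\mu+\tfrac12\int d_\lambda\,d\mu^o
=C+\tfrac12D(\nu_\mu\|\nu_\lambda)+\tfrac12D(\nu_{\mu^o}\|\nu_\lambda).$$
Thus $\nu_\mu=\nu_\lambda=\nu_{\mu^o}$. By (\ref{shift}), for all $h\in H$,
\begin{equation}\label{char}
\int_Ye^{{\rm i}\langle h,y\rangle}\nu_\mu(dy)
=e^{-|h|^2/2}\int_Xe^{{\rm i}(h,Fx)}\mu(dx),
\end{equation}
and likewise for $\mu^o$. So $F_*\mu$ and $F_*\mu^o$ have the same
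characteristic functional, and they coincide.

(iii) By (\ref{char}), the characteristic functionals of any two maximizers
agree on the range of the adjoint $F^*$. If $F$ is injective this range is
dense in $X$, and by continuity they agree everywhere. $\bullet$

\vskip6pt The next result shows that neither hypothesis on $F$ can be weakened.
Part (b) uses the familiar scheme of rare, strong, orthogonal pulses (compare
\cite{verdu}). Failure of attainment for infinite dimensional Gaussian channels
under an energy constraint goes back to Baker \cite{baker}; here it occurs on a
weakly compact set.

\head{Theorem 4.2} Let $F:X\to H$ be bounded and linear, and let $r>0$.
\begin{itemize}
\item[(a)] If $F$ is not injective, some admissible set contains infinitely
many maximizers. If $F\ne0$, it can be chosen to have positive capacity.
\item[(b)] If $F$ is not compact, some admissible set contains no maximizer.
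\end{itemize}
Consequently every admissible set has exactly one maximizer if and only if $F$
is compact and injective.

\head{Proof.} (a) Choose $a\ne0$ with $Fa=0$, and any $b\in X$, scaled so that
$|a|^2,|b|^2\le rT$. The distinct measures
$$\tfrac12\delta_b+\tfrac\theta2\delta_a+\tfrac{1-\theta}2\delta_0,\qquad
0\le\theta\le1,$$
form an admissible set. They have the same image under $F$, so all are
maximizers. If $Fb\ne0$, then $q_b\ne q_0$ and their common information is
positive.

(b) By the spectral theorem for $F^*F$, a noncompact $F$ is bounded below on an
infinite dimensional subspace. So there are a constant $\kappa$ and vectors
$b_1,b_2,\dots$ with $|b_i|\le\kappa$ whose images $Fb_i$ are orthonormal. Put
$s=rT/\kappa^2$ and $A_k=\sqrt{s(k-1)}$, choose integers $N_k\ge e^{A_k^2}$,
and define
$$\mu_k=\Bigl(1-\frac1k\Bigr)\delta_0+\frac1{kN_k}\sum_{i=1}^{N_k}\delta_{A_kb_i},
\qquad k\ge1.$$
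Then $\mu_1=\delta_0$, $\mu_k\in S_r$ and $\int|Fx|^2d\mu_k=s(1-1/k)$.

Let $\Mad$ consist of all countable convex combinations of the $\mu_k$. The set
of sequences $(\alpha_k)_{k\ge2}$ with $\alpha_k\ge0$ and $\sum\alpha_k\le1$ is
compact in the product topology, and $\Mad$ is its image under
$\alpha\mapsto\delta_0+\sum_{k\ge2}\alpha_k(\mu_k-\delta_0)$. This map is
continuous, because $\mu_k-\delta_0$ has total variation at most $2/k$. Hence
$\Mad$ is admissible. By (\ref{energy}), $J<s/2$ at every point of $\Mad$.

On the other hand, (\ref{cm}) gives $\int\ell_a\ell_b\,d\beta=e^{(Fa,Fb)}$.
Using $\log p\le p-1$ and orthonormality, we get
$$D(\nu_{\mu_k}\|\beta)\le\int p_{\mu_k}^2\,d\beta-1
=\frac{e^{A_k^2}-1}{k^2N_k}\le\frac1{k^2}.$$
By (\ref{energy}) again, $J(\mu_k)\to s/2$. So the capacity is $s/2$ and it is
not attained. The last assertion follows from (a), (b) and Theorem 4.1.
$\bullet$

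\head{Remark 4.3 (Failure of Uniqueness in a Wave Guide):} Take any channel of
section 2.1 with two transmitting antennas and one sensor. Then
$Fx=K_1*x_1+K_2*x_2$, where $*$ is the convolution in (\ref{conv}). Convolution
is commutative, so $F$ annihilates the signal $a=(K_2,-K_1)$; and if $a=0$ then
$F=0$. Thus $F$ is never injective. By Theorem 4.2(a), each such channel
contradicts the uniqueness assertion of (\cite{arl}, Theorem 4.1). The strict
convexity invoked there is strict in the output law $\nu_\mu$, but need not be
strict in $\mu$.

\head{Remark 4.4 (Role of Compactness):} The semicontinuity step in \cite{arl}
treats $x\mapsto D(q_x\|v)$, for a fixed dominating measure $v$, as a bounded
function. For $v=\beta$ this function is $\frac12|Fx|^2$, which is unbounded
unless $F=0$. That step makes no use of the compactness of $F$, and Theorem
4.2(b) shows that its conclusion fails without it. The net in the proof of
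Theorem 4.1 fills this gap.

\head{Remark 4.5 (Noisy Sources):} With the source noise of \cite{arl} the
output is $\overline{Fx}+W+W'$, where $W'$ is a centered Gaussian element of
$Y$ independent of $x$ and $W$. Let $H'$ be the Cameron--Martin space of
$W+W'$, with norm
$$|f|_{H'}=\sup\{\phi(f):\phi\in Y^*,\ \Ex\,\phi(W+W')^2\le1\}.$$
Since $\Ex\,\phi(W+W')^2\ge\Ex\,\phi(W)^2$, we have $|\bar u|_{H'}\le|u|$. So
for compact $F$ the operator $F'x=\overline{Fx}$ is compact from $X$ to $H'$,
and it has the same kernel as $F$. Formulas (\ref{shift}) and (\ref{cm}) hold
for every centered Gaussian measure on $Y$, with $\langle h,y\rangle$ expanded
in continuous linear functionals that are orthonormal for that measure
(\cite{bogg}, Chapters 2 and 3). Hence Theorem 4.1 and its proof apply with
$(F',H',W+W')$ in place of $(F,H,W)$.

\head{Remark 4.6 (Nonlinear Sensors):} Parts (i) and (ii) of Theorem 4.1 remain
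true for a nonlinear $F$ such that $|F(x)-F(a)|\le\|\Lambda(x-a)\|$ for all
$x,a\in X$, where $\Lambda$ is a compact linear operator from $X$ to a Banach
space. Subtract $F(0)$ and choose the net for $\Lambda$ instead of $F$; the
proof is otherwise unchanged. This covers Lipschitz functions of the linear
readings in either model. It also covers any Lipschitz sensor in section 2.1,
since there $x\mapsto z$ is Hilbert--Schmidt from $X$ to $L_2(I,{\cal H})$.

\section{Characterization of Maximizing Sources}
Formulas (\ref{top}) and (\ref{Z}) also yield the optimality conditions of
(\cite{arl}, Theorem 5.1), with no need to differentiate $J$. The argument is
the classical one for the saddle point of mutual information
\cite{kemperman,pw}.

\head{Theorem 5.1} Let $F:X\to H$ be bounded and linear, and let $\Mad$ be
admissible. A measure $\mu^o\in\Mad$ maximizes $J$ on $\Mad$ if and only if
\begin{equation}\label{opt}
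\int_Xd_{\mu^o}\,d\mu\le\int_Xd_{\mu^o}\,d\mu^o\qquad\hbox{for all }\mu\in\Mad.
\end{equation}

\head{Proof.} If (\ref{opt}) holds, then (\ref{top}) gives
$J(\mu)\le\int d_{\mu^o}d\mu\le J(\mu^o)$ for all $\mu\in\Mad$.

Conversely, let $J(\mu^o)=C$ and $\mu\in\Mad$, and put
$\mu_t=(1-t)\mu^o+t\mu$ for $0<t<1$. By (\ref{top}),
$$C\ge J(\mu_t)=(1-t)\int d_{\mu_t}\,d\mu^o+t\int d_{\mu_t}\,d\mu
\ge(1-t)C+t\int d_{\mu_t}\,d\mu ,$$
so $\int d_{\mu_t}d\mu\le C$. Fix $x$. As $t\to0$,
$Z_{\mu_t}(x)=(1-t)Z_{\mu^o}(x)+tZ_\mu(x)$ tends to $Z_{\mu^o}(x)$ almost
surely. Its logarithm is at most the integrable variable
$\log^+Z_{\mu^o}(x)+\log^+Z_\mu(x)$. Fatou's lemma in (\ref{Z}) therefore gives
$d_{\mu^o}(x)\le\liminf_{t\to0}d_{\mu_t}(x)$. Since $d_{\mu_t}\ge0$, Fatou's
lemma in $x$ gives $\int d_{\mu^o}d\mu\le C$, which is (\ref{opt}). $\bullet$

\section{Conclusion}
For the existence of an optimal source, the wave equations matter only through
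the compactness of the input-output operator. Given compactness, one auxiliary
source and Fatou's lemma prove that capacity is attained on every nonempty
weakly compact convex set of power limited sources. The optimal law of the
noise free received signal is then unique. Uniqueness of the source itself on
all such sets holds exactly when the operator is injective, and this already
fails for distributed sources with two antennas and one sensor.

\end{document}
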